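\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\Var{\mathrm{Var}\,}
\def\esp{\mathbb{E}}
\def\pr{\mathbb{P}}

\title{Iterated Jackknives of Longest Common Subsequences:\\ Superlinear Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two independent words of length $n$, with i.i.d.\ letters of the same non-degenerate law on a finite alphabet, the iterated jackknives of the length of the longest common subsequences are studied. The first one is at most $n$. The second one is shown to be at least of order $n^{5/4}/(\log n)^2$, so that each alternating jackknife bound of fixed order beyond the Efron--Stein inequality misses the variance by a polynomial factor. It is also shown that a fixed fraction of the first jackknife comes from Hoeffding terms of degree at least of order $\log n$. In particular, a recently proposed decorrelation hypothesis on optimal alignments is disproved.
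\end{abstract}

\section{Introduction and preliminary results}

We study below how many pairs of letters interact in the longest common subsequence problem. In all that follows, $X_1,X_2,\dots,Y_1,Y_2,\dots$ are i.i.d.\ with values in an alphabet $\mathcal A$ of $m\ge2$ letters, each letter $\alpha$ having probability $p_\alpha\ge p_*>0$. Let $Z=(Z_1,\dots,Z_{2n}):=(X_1,\dots,X_n,Y_1,\dots,Y_n)$, and let $L=L(Z)$ be the length of the longest common subsequences of $X_1\cdots X_n$ and $Y_1\cdots Y_n$. The positive constants $c,C$ may change from line to line and depend on the law of the letters, and $n$ is always large enough.

Let $Z^i$ be $Z$ with $Z_i$ replaced by an independent copy, let $\Delta_if:=f(Z)-f(Z^i)$, and let $\Delta_{i,i'}:=\Delta_i\Delta_{i'}$. Write $L=\sum_{A\subset\{1,\dots,2n\}}L_A$ for the Hoeffding decomposition. The normalized jackknives of \cite{H,BH} and the sequence $(B_k)$ of \cite{BLZ} are, in the notation of Deslandes and Houdr\'e \cite{DH},
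\begin{equation}\label{defs}
K'_r=\sum_{|A|=r}\esp L_A^2,\qquad J'_k=\sum_{r\ge k}\binom rkK'_r,\qquad B_k=\sum_{r\ge1}\frac{\binom{2n-k}{r-1}}{\binom{2n}{r}}K'_r .
\end{equation}
In particular, since changing one letter changes $L$ by at most one,
\[
J'_1=2nB_1=\frac12\sum_i\esp(\Delta_iL)^2\le n,\qquad
J'_2=\binom{2n}2(B_1-B_2)=\frac14\sum_{i<i'}\esp(\Delta_{i,i'}L)^2 .
\]
So $J'_2$ is, up to constants, the expected number of pairs with $\Delta_{i,i'}L\neq0$. Moreover, $\Var L=B_1+\dots+B_{2n}=J'_1-J'_2+J'_3-\cdots$, and the partial sums of the last series are alternately upper and lower bounds. The first of them is the bound of \cite{St}.

It is shown in \cite{DH} that $B_1\ge c$ for uniform binary letters, and that an estimate $J'_2\le CJ'_1$ would make the variance comparable to $J'_1$. Such an estimate is what one would expect if letters only interacted with nearby letters. It is therefore natural to ask whether $J'_2$ is of order $n$, and whether $B_k$ stays close to $B_1$ for $k=o(n)$, as it does in the Gaussian example of \cite{DH}. Both answers are negative, for every law as above.

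\begin{thm}\label{main}
For all $n$ large enough,
\[
J'_2\ge c\,\frac{n^{5/4}}{(\log n)^2},\qquad\text{equivalently,}\qquad B_1-B_2\ge \frac{c}{n^{3/4}(\log n)^2}.
\]
\end{thm}

\begin{thm}\label{drop}
For all $n$ large enough, $\sum_{r>c\log n}rK'_r\ge cn$. Moreover, $B_1-B_k\ge c$ whenever $n/\log n\le k\le 2n$.
\end{thm}

The terms in Theorem \ref{drop} contribute only $O(n/\log n)$ to the variance, and so $\Var L\le(1-c)J'_1$. Iterating the jackknife does not correct this bias:

\begin{cor}
For each $k\ge2$, there is $c_k>0$ such that, for all $n$ large enough,
\[
J'_k\ \ge\ (-1)^k\left(\Var L-J'_1+J'_2-\dots+(-1)^kJ'_k\right)\ \ge\ c_k\,n\left(\frac{n^{1/4}}{(\log n)^2}\right)^{k-1}.
\]
\end{cor}
\begin{proof}
Under the probability weights $rK'_r/J'_1$, the mean of $r-1$ is $2J'_2/J'_1$, which tends to infinity, and the mean of $\binom{r-1}{k-1}\ge(r-k)_+^{k-1}/(k-1)!$ is $kJ'_k/J'_1$. Jensen's inequality and $J'_1\le n$ give $J'_k\ge c_k(J'_2)^{k-1}/n^{k-2}$. By \eqref{defs}, the middle term of the statement equals $\sum_{r>k}\binom{r-1}kK'_r$, which lies between $(J'_k-K'_k)/(k+1)$ and $J'_k$. Finally, $K'_k\le n$.
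\end{proof}

We know of no earlier superlinear lower bound on $J'_2$. Besides \cite{DH}, the closest works are \cite{MRS1,MRS2}, which study higher-order differences in first-passage percolation and bound them pointwise, and which bound some low Fourier levels from above. There, a first difference tells whether the geodesic passes near a given edge. Here, a letter acts on a whole row or column, and the location of an optimal alignment has to be recovered indirectly.

To recover it, we list for each block of $X$ the words which, substituted for that block, would make $L$ unusually large. An optimal alignment meets many listed words in $Y$, and only boundedly many disjoint stretches of $Y$ can do so (Section 3). If $J'_2$ were small, then the lists would hardly change when $Y$ is shifted, and the places at which they match $Y$ would be essentially deterministic (Section 2). Repeated shifts would then produce too many matching stretches (Section 4).

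\section{Some generic inequalities}

The integer $b\ge1$ and the number $\beta>0$ appearing in this section are fixed in the next one, in terms of the law of the letters. The constants $c,C$ may depend on them.

\subsection{Responses to a block}

For $1\le j\le n/b$, \emph{block} $j$ consists of the positions $(j-1)b+1,\dots,jb$ of $X$. A \emph{window} is a set of consecutive blocks. For $z\in\mathcal A^{2n}$ and $w\in\mathcal A^b$, let $z^{j,w}$ be $z$ with $w$ written in block $j$. With $W$ a random word of length $b$, let
\[
d_jf(z):=f(z)-\esp f(z^{j,W}),\qquad \Gamma^z_j(w):=L(z^{j,w})-\esp L(z^{j,W}).
\]
The \emph{response} $\Gamma_j^z$ is a centered function on $\mathcal A^b$ which does not depend on block $j$ of $z$. For any $z,z'$,
\begin{equation}\label{nonconst}
\Gamma^z_j\ne\Gamma^{z'}_j\iff\text{the integer-valued function } w\mapsto L(z^{j,w})-L(z'^{\,j,w})\text{ is not constant.}
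\end{equation}

Two disjoint sets of positions $A,A'$ \emph{interact at} $z$ if some change of $z$ on $A$ and some change of $z$ on $A'$ give a non-zero mixed second difference of $L$. For a window $I$, let $N_I(z)$ count the ordered pairs $(A,A')$ interacting at $z$, where $A$ is a block of $I$, and $A'$ is either another block of $I$ or a single position, of either word, outside $A$.

By telescoping, such an interaction gives an interaction of two single positions of $A$ and $A'$, at a configuration agreeing with $z$ off $A\cup A'$. Changing at most $2b$ letters changes probabilities by a bounded factor, and a non-zero difference is at least one in absolute value. Hence, for any family of disjoint windows,
\begin{equation}\label{sumN}
\sum_I\esp N_I\le CJ'_2.
\end{equation}
Next, let $R_I:=\sum_{j\in I}d_jL$. The $d_j$'s are commuting orthogonal projections and $|d_jL|\le b$. For $j\neq j'$, $d_jd_{j'}L$ is bounded by $2b$ and vanishes unless the two blocks interact. So, if $I$ has $q$ blocks,
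\begin{equation}\label{R}
\esp R_I^2=\sum_{j\in I}\esp(d_jL)^2+\sum_{j\ne j'\in I}\esp(d_jd_{j'}L)^2\le C(q+\esp N_I).
\end{equation}
From now on, let $\lambda:=1+J'_2/n$.

\begin{lem}\label{shift}
Let $Z^*$ be obtained from $Z$ by a deterministic permutation of the positions of $Y_1\cdots Y_n$, and let $G:=L(Z^*)-L(Z)$. Then, for all $t\ge1$,
\[
\sum_j\pr\left(|G|\le t,\ \Gamma_j^Z\ne\Gamma_j^{Z^*}\right)\le Ct\sqrt{n\lambda}.
\]
\end{lem}
\begin{proof}
Let $\phi$ be the truncation to $[-t-1,t+1]$, and let $G_j$ be $G$ with block $j$ resampled. By exchangeability,
\[
\esp\Big(\phi(G)\sum_jd_jG\Big)=\frac12\sum_j\esp\big((\phi(G)-\phi(G_j))(G-G_j)\big).
\]
Each product on the right is non-negative. By \eqref{nonconst}, on the $j$-th event of the statement it is at least one with conditional probability at least $p_*^b$. On the left, $\sum_jd_jG=R_I(Z^*)-R_I(Z)$, where $I$ is the set of all blocks. Since $Z^*$ has the law of $Z$, \eqref{sumN} and \eqref{R} finish the proof.
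\end{proof}

Write $z\sim z'$ if $z$ and $z'$ differ in exactly one position, and let $\nu_I(z,z')$ be the number of $j\in I$ with $\Gamma_j^z\ne\Gamma_j^{z'}$. By \eqref{nonconst},
\begin{equation}\label{sumnu}
\sum_{z'\sim z}\nu_I(z,z')\le mN_I(z).
\end{equation}
Because the effect of a letter is bounded, it cannot change many responses unless the blocks concerned also interact with each other. The next lemma is a form of this observation.

\begin{lem}\label{star}
Let $Q_I:=1+p_*^{-b}|R_I|+2\sqrt{N_I}$. If $z\sim z'$, then $\nu_I(z,z')\le Q_I(z)+Q_I(z')$.
\end{lem}
\begin{proof}
Both $g_0:=L(z)-L(z')$ and $g_j(w):=L(z^{j,w})-L(z'^{\,j,w})$ belong to $\{-1,0,1\}$, and $\nu_I(z,z')$ counts the non-constant $g_j$'s. Moreover,
\[
R_I(z)-R_I(z')=\sum_{j\in I}(g_0-\esp g_j(W)).
\]
If $g_0=\pm1$, all the terms have the same sign, and each non-constant $g_j$ contributes at least $p_*^b$ in absolute value. This gives the result.

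If $g_0=0$, there are a sign $\varepsilon$ and $k\ge\nu_I(z,z')/2$ blocks $j$, each with a word $w_j$ such that $g_j(w_j)=\varepsilon$. For two of these blocks, making both substitutions in $z$ and in $z'$ gives values of $L$ whose difference is not $2\varepsilon$. The two blocks therefore interact at $z$ or at $z'$. Hence $k(k-1)\le N_I(z)+N_I(z')$, and the result follows again.
\end{proof}

\subsection{An $L_1$ inequality and the concentration of chains}

We need a Poincar\'e inequality in which each edge may be charged to either of its endpoints. For Boolean functions, this robust form of Talagrand's inequality \cite{T} goes back to \cite{KMS}. The proof below is the semigroup argument of \cite{IVV}; see also \cite[Section 2]{DH}.

\begin{lem}\label{L1}
Let $f:\mathcal A^{2n}\to\mathbb R$ and $u\ge0$ satisfy $|f(z)-f(z')|\le u(z,z')+u(z',z)$ whenever $z\sim z'$. Then,
\[
\esp|f-\esp f|\le C\,\esp\Big(\sum_{z'\sim Z}u(Z,z')^2\Big)^{1/2}.
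\]
\end{lem}
\begin{proof}
Let $\phi:=\mathrm{sign}(f-\esp f)$ and $P_t\phi(z):=\esp\phi(\xi)$, where the $\xi_i$'s are independent with laws $\pi_{z_i}$, and $\pi_\alpha(\cdot):=e^{-t}\mathbf 1_{\{\cdot=\alpha\}}+(1-e^{-t})p_\cdot$. If $z'$ is $z$ with $\alpha$ in position $i$, then
\[
P_t\phi(z')-P_t\phi(z)=\esp\left(\phi(\xi)\left(\frac{\pi_\alpha(\xi_i)}{\pi_{z_i}(\xi_i)}-1\right)\right).
\]
For fixed $\alpha$, the inner factors are independent in $i$, centered, and of variance at most $v_t:=2e^{-2t}/(p_*(1-e^{-t}))$. By Bessel's inequality, $\sum_{z'\sim z}(P_t\phi(z')-P_t\phi(z))^2\le mv_t$ for every $z$. Now, with $u(z,z):=0$,
\[
\esp|f-\esp f|=\frac12\int_0^\infty\sum_i\esp(\Delta_if\,\Delta_iP_t\phi)\,\mathrm dt\le\int_0^\infty\sum_i\esp\big(u(Z,Z^i)|\Delta_iP_t\phi|\big)\,\mathrm dt.
\]
The equality is checked on Hoeffding components, and the inequality uses the exchangeability of $(Z,Z^i)$. Apply the Cauchy--Schwarz inequality given $Z$, and note that $\int_0^\infty\sqrt{v_t}\,\mathrm dt<\infty$.
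\end{proof}

The \emph{list} of block $j$ is $\mathcal W_j:=\{w:\Gamma_j^Z(w)\ge\beta b\}$. Block $j$ is \emph{atypical} if $d_jL(Z)<-\beta b$. By the bounded differences inequality on $\mathcal A^b$,
\begin{equation}\label{small}
\pr(W\in\mathcal W_j\mid Z)\le e^{-2\beta^2b},\qquad \pr(j\text{ is atypical})\le e^{-2\beta^2b}.
\end{equation}
For $0\le y\le n-b$, the \emph{word} of the pair $(j,y)$ is $Y_{y+1}\cdots Y_{y+b}$, and the pair is \emph{marked} if its word belongs to $\mathcal W_j$. A \emph{chain} in $I$ is a sequence of marked pairs, with $j\in I$, along which $j$ increases strictly and $y$ increases by at least $b$ at each step.

\begin{prop}\label{conc}
Let $I$ be a window of $q$ blocks, let $\mathcal F$ be a deterministic family of sets of pairs, and let $f$ be the maximal length of a chain in $I$ contained in a member of $\mathcal F$. Then, with $C$ independent of $\mathcal F$,
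\[
\esp|f-\esp f|\le C(q+\esp N_I)^{3/4}.
\]
\end{prop}
\begin{proof}
Choose an optimal chain for each $z$. For $z'\sim z$, let $\chi(z,z')$ be one if the changed position lies in a word of this chain, and zero otherwise, so that $\sum_{z'\sim z}\chi(z,z')\le mbq$. Deleting at most $\nu_I(z,z')+\chi(z,z')$ pairs from this chain leaves a chain for $z'$. By Lemma \ref{star}, Lemma \ref{L1} thus applies with
\[
u(z,z'):=\chi(z,z')+\sqrt{\nu_I(z,z')Q_I(z)}.
\]
With \eqref{sumnu}, it gives $\esp|f-\esp f|\le C\sqrt q+C\sqrt{\esp Q_I\,\esp N_I}$. Finally, $\esp Q_I\le C\sqrt{q+\esp N_I}$ by \eqref{R}.
\end{proof}

\section{Connections with optimal alignments}

\subsection{On the limiting shape}

For lattice points $V=(x,y)\le V'=(x',y')$, let $L(V,V')$ be the length of the longest common subsequences of $X_{x+1}\cdots X_{x'}$ and $Y_{y+1}\cdots Y_{y'}$. We call $x$ the column and $y$ the row of $V$, and write $|V|:=x+y$. A \emph{geodesic} is a path from $(0,0)$ to $(n,n)$ with steps $(1,0)$, $(0,1)$, $(1,1)$, having $L$ diagonal steps, each of which matches two equal letters. One geodesic is selected for each configuration by a fixed rule. Both $L(V,V')$ and $|V'-V|$ are additive along it.

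Let $g(v):=\lim_N\esp L(0,\lfloor Nv\rfloor)/N$ and $\gamma:=g(1,1)$. As is well known, $g$ is concave, homogeneous and symmetric, it is non-decreasing and $1$-Lipschitz in each variable, and $g(x,y)\le\min(x,y)$. Let
\[
\delta(v):=\frac\gamma2|v|-g(v)\ge0,\qquad \Lambda(V,V'):=\frac\gamma2|V'-V|-L(V,V').
\]
We use Alexander's bound \cite[Theorem 4.2]{A} (see also \cite[(2.1)]{AHM}): for all lattice vectors $v\ge0$,
\[
0\le g(v)-\esp L(0,v)\le C\sqrt{|v|}\log(2+|v|).
\]
Call an event \emph{overwhelming} if its complement has probability $O(n^{-k})$ for every $k$. By the bounded differences inequality and a union bound, for some $C_0\ge1$ the following event is overwhelming:
\begin{equation}\label{alex}
|\Lambda(V,V')-\delta(V'-V)|\le C_0\sqrt{|V'-V|}\,\log n\quad\text{for all }0\le V\le V'\le(n,n).
\end{equation}

Note also that the number of letters of a random word needed to embed greedily an independent random word of length $k$ is a sum of $k$ i.i.d.\ positive variables, of mean $\sum_\alpha p_\alpha/p_\alpha=m$.

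\begin{lem}\label{gamma}
$\gamma>2/(m+1)$.
\end{lem}
\begin{proof}
Let $\tau_1$ be the number of letters of $Y$ needed to embed $X_1X_2$, and let $\tau_2$ be the number of letters of $X$ needed to embed $Y_1Y_2$. Both have mean $2m$. Look at $X_1,X_2,Y_1,Y_2$, and perform the embedding whose $\tau_i$ has the smaller conditional mean. If $X_1X_2=\alpha\alpha$ and $Y_1Y_2=\alpha'\alpha$ with $\alpha\ne\alpha'$, the conditional means are $2+1/p_\alpha$ and $2+1/p_\alpha+1/p_{\alpha'}$. So two matches are made, and the mean vector $v$ of letters consumed satisfies $|v|<2+2m$.

Every letter looked at is consumed, so this step can be repeated independently. The law of large numbers gives $2\le g(v)\le\gamma|v|/2$.
\end{proof}

We can therefore fix $\rho\in(1,m)$ and $\sigma$ such that $1/(1+\rho)<\sigma<\gamma/2$, and set
\[
\kappa:=\frac14\left(\sigma-\frac1{1+\rho}\right),\qquad\eta:=\frac\kappa m.
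\]

\subsection{Geodesics produce chains, and chains are scarce}

The \emph{piece over} a window is the part of the geodesic between its first points $V,V'$ on the two columns bounding the window. It is \emph{rich} if $L(V,V')\ge\sigma|V'-V|$. The height of a rich piece over $q$ blocks lies between $\sigma qb$ and $qb/\sigma$. The next proof uses the decomposition into cells of \cite{HM} and, as in the lower bound on $B_1$ in \cite{DH}, the cells whose score can be raised.

\begin{lem}\label{chain}
There is $\beta>0$ such that, for all $b$ large enough, the following event is overwhelming. Whenever a window $I$ of $q\ge(\log n)^2$ blocks has at most $\kappa q$ atypical blocks and the piece over it is rich, there is a chain in $I$ of length at least $\eta q$ such that, for each of its pairs $(j,y)$, the point $((j-1)b,y)$ lies on the piece and the word lies within the rows of the piece.
\end{lem}
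\begin{proof}
Call \emph{cell} a rectangle whose base is a block. A cell of height $h$ is \emph{balanced} if $b/\rho\le h\le\rho b$. A balanced cell is \emph{tight} if its score, i.e., the value of $L$ between its corners, exceeds $\min(b,h)-2\beta b$.

Fix $\rho'\in(\rho,m)$. In a tight cell with shorter side $k$, some $k':=k-\lfloor2\beta b\rfloor$ letters of that side embed in the longer side. For $\beta$ small, the longer side has length at most $\rho'k'$, and $k'\ge b/(2m)$. For a given choice of the $k'$ letters, Chernoff's bound shows that the embedding has probability at most $e^{-2c_1b}$, with $c_1>0$ independent of $b$ and $\beta$. There are at most $(e/(2\beta))^{2\beta b}$ choices. So we may fix $\beta$ such that any given balanced cell is tight with probability at most $e^{-c_1b}$.

There are at most $(n+1)^2(e(1+b/\sigma))^q$ strings of $q$ cells, placed corner to corner, of total height at most $qb/\sigma$. The cells of a string are independent, so at least $\kappa q$ of them are tight with probability at most $2^qe^{-c_1\kappa bq}$. For $b$ large, it is thus overwhelming that no such string with $q\ge(\log n)^2$ has $\kappa q$ or more tight cells.

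On this event, cut a rich piece at its first points on the boundaries of the blocks. A cell which is not balanced scores at most $(b+h)/(1+\rho)$, and any cell scores at most $b$. Hence at least $4\kappa q$ cells are balanced, and at least $2\kappa q$ of these are neither tight nor based on an atypical block. Discard the last $m$ of the latter and keep every $m$-th of the others. At least $\eta q$ cells remain. Since balanced cells have height more than $b/m$, the starting rows of the remaining cells are at least $b$ apart, and at least $b$ below the top of the piece.

Let such a cell start at $((j-1)b,y)$, and let $w:=Y_{y+1}\cdots Y_{y+b}$. Writing $w$ in block $j$ raises the score of the cell to $\min(b,h)$, so $L(Z^{j,w})\ge L(Z)+2\beta b$. Hence $\Gamma^Z_j(w)\ge d_jL(Z)+2\beta b\ge\beta b$, and $(j,y)$ is marked.
\end{proof}

The lists depend on $Y$ in a complicated way. However, there are few enough possible lists to allow for a union bound over all of them.

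\begin{lem}\label{few}
For all $b$ large enough, and with $M:=m^b$, the following event is overwhelming. For every window $I$ of $q\ge(\log n)^2$ blocks, there do not exist $M$ disjoint intervals of at most $b^2q$ positions of $Y$, each containing all the words of some chain in $I$ of length at least $\eta q/4$.
\end{lem}
\begin{proof}
Fix $I$, and replace its lists by deterministic subsets of $\mathcal A^b$, each of probability at most $e^{-2\beta^2b}$. Let $k:=\lceil\eta q/4\rceil$. The words of a chain occupy disjoint positions, so a given interval carries a chain of length $k$ with probability at most
\[
2^q\binom{b^2q}ke^{-2\beta^2bk}\le2^q\left(\frac{4eb^2}{\eta}e^{-2\beta^2b}\right)^k\le e^{-3q},
\]
for $b$ large. These events are independent for disjoint intervals. There are at most $2^{Mq}$ choices of subsets and $n^{2M}$ choices of intervals, and $2^{Mq}(n^2e^{-3q})^M\le e^{-q}$. By \eqref{small}, the true lists are among these choices. Summing over $I$ finishes the proof.
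\end{proof}

Let $\Omega$ be the intersection of \eqref{alex} with the events of Lemmas \ref{chain} and \ref{few}. We fix $b$ large enough for these lemmas, and for the finitely many requirements marked ``for $b$ large'' below. These involve only $m,\gamma,\sigma,\kappa$ and $\beta$.

\section{On the jackknives of the length of longest common subsequences}

\subsection{On the order of the second jackknife}

We now prove Theorem \ref{main}. As in \cite{LNP}, parallel corridors are compared with each other. No regularity of $g$ is assumed, so the width of the corridors is chosen from the geodesic itself. Let $\ell$ be a multiple of $4$ with $\ell\sim n^{3/4}/(\log n)^2$, and let
\[
U:=\lfloor n/\ell\rfloor,\qquad q:=\lfloor\ell/(5mb)\rfloor,\qquad e_0:=C_0\sqrt{(m+2)\ell}\,\log n,\qquad\Theta:=40000\,e_0 .
\]
Cut $X$ into consecutive windows $I$ of $q$ blocks, ignoring the remainder. Their number is of order $U$. Lemma \ref{gamma} gives $\delta(m,1)>0$ and $\delta(1/m,1)>0$, while $\delta(1,1)=0$ and $\Theta=o(\ell)$. By convexity, there are $1/m<\theta_-\le1\le\theta_+<m$ such that
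\[
\mathcal C:=\{(x,y)\ge0:\delta(x,y)\le\Theta y/\ell\}=\{(x,y)\ge0:\theta_-y\le x\le\theta_+y\}.
\]

\paragraph{Step 1: choice of the width.}
Let $V_u$ be the first point of the geodesic on row $u\ell$. For $1\le u\le U$, write $V_u-V_{u-1}=(x_u,\ell)$. Call $u$ \emph{regular} if $\Omega$ holds, if $\delta(x_u,\ell)\le\Theta/10$, and if at most $\kappa q$ atypical blocks lie between the columns of $V_{u-1}$ and $V_u$.

On $\Omega$, the additivity of $\Lambda$ along the geodesic, \eqref{alex} and the Cauchy--Schwarz inequality give
\[
\sum_{u=1}^U\delta(x_u,\ell)\le C_0\left(\sqrt{2n}+\sqrt{2n(U+1)}\right)\log n\le4Ue_0 ,
\]
so the second condition fails for at most $U/1000$ indices. By \eqref{small}, the expected number of indices failing the third one is at most $e^{-2\beta^2b}n/(\kappa qb)\le12mUe^{-2\beta^2b}/\kappa$, which is at most $U/1000$ for $b$ large. Hence at least $U/2$ indices are regular with probability at least $0.99$.

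For $u$ regular, let
\[
\mu_u:=\min(x_u-\theta_-\ell,\ \theta_+\ell-x_u).
\]
Since $\delta(\theta_\pm\ell,\ell)=\Theta$ and $\delta$ is $1$-Lipschitz in $x$, we have $\sqrt\ell\le\mu_u\le m\ell$. For each of the $U/2$ indices above, consider the largest power of two $T$ for which $\pr(u\text{ regular},\,\mu_u\ge T)\ge0.9$. It takes $O(\log n)$ possible values. So there are a deterministic $T\in[\sqrt\ell/2,m\ell]$ and a deterministic set $\mathcal U$, with $|\mathcal U|\ge cU/\log n$, such that for all $u\in\mathcal U$,
\begin{equation}\label{quant}
\pr(u\text{ regular},\ \mu_u\ge T)\ge0.9,\qquad\pr(u\text{ regular},\ \mu_u<2T)\ge0.09 .
\end{equation}
Let $u_-:=\min\mathcal U$, $u_+:=\max\mathcal U$ and $s:=\lfloor T/(4m)\rfloor$. Then $c\sqrt\ell\le s\le\ell/4$ and $T\le 8ms$.

\paragraph{Step 2: a shift which hardly changes $L$.}
Let $y_\pm:=(u_\pm-1/2)\ell$. Define $Y^*$ by rotating $Y_{y_-+1}\cdots Y_{y_+}$ cyclically by $s$ places and keeping the other letters, so that
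\begin{equation}\label{rot}
Y^*_{y+s}=Y_y,\qquad y_-<y\le y_+-s.
\end{equation}
Let $Z^*:=(X,Y^*)$ and $E:=\{|L(Z^*)-L(Z)|\le3\Theta\}$. We claim that
\begin{equation}\label{E}
\pr(E)\ge0.6 .
\end{equation}
Assume that $u_-$ and $u_+$ are regular for $Z$, with $\mu_{u_\pm}\ge T$. Build a path for $Z^*$ as follows. Keep the geodesic of $Z$ before $V_{u_--1}$ and after $V_{u_+}$, translate it by $(0,s)$ between $V_{u_-}$ and $V_{u_+-1}$, and fill the two gaps optimally. The gaps have displacements $(x_{u_-},\ell+s)$ and $(x_{u_+},\ell-s)$. Both belong to $\mathcal C$, since $T\ge ms$, so their values of $\delta$ add up to at most $2\Theta$. If \eqref{alex} also holds for $Z^*$, then
\[
L(Z^*)\ge L(Z)-2\Theta-4e_0\ge L(Z)-3\Theta .
\]
The reverse inequality follows in the same way, by translating the geodesic of $Z^*$ by $(0,-s)$. So $E$ holds if the first event of \eqref{quant} holds for $u_-$ and $u_+$, in both $Z$ and $Z^*$. This proves \eqref{E}.

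\paragraph{Step 3: the geodesic often gives a chain in a corridor.}
Let $C_1:=16m^2+1$, $C_2:=C_1+2m+1$ and $H:=\lceil8C_2M/\eta\rceil$. Take a window $I$, $\theta\in\{\theta_-,\theta_+\}$ and $a,r\in\{0,\dots,H-1\}$. Let $\psi_r=\psi_r^{I,\theta,a}$ be $1/q$ times the maximal length of a chain in $I$ for which there is an integer $k\equiv a+r\pmod H$ such that all its pairs satisfy
\begin{equation}\label{corr}
ks\le y-\frac{(j-1)b}\theta\le(k+C_1)s,\qquad u_-\ell\le y-rs\le(u_+-H-1)\ell .
\end{equation}
We claim that
\begin{equation}\label{lower}
\sum_{I,\theta,a}\pr\left(\psi_0^{I,\theta,a}\ge\eta\right)\ge\frac{cU}{\log n}.
\end{equation}
Let $u\in\mathcal U$ with $u_-<u\le u_+-H-1$, and assume that $u$ is regular and $\mu_u<2T$. Every part of the geodesic between $V_{u-1}$ and $V_u$ has $\Lambda\ge-e_0$. Hence any two of its points $V\le V'$ satisfy
\begin{equation}\label{sub}
\Lambda(V,V')\le\Theta/10+3e_0,\qquad\delta(V'-V)\le\Theta/10+4e_0\le\Theta/4 .
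\end{equation}
In particular, $V'-V\in\mathcal C$ as soon as its height is at least $\ell/4$.

Call \emph{middle part} the portion of the geodesic with rows in $[(u-3/4)\ell,(u-1/4)\ell]$. For $V$ on it, both $V-V_{u-1}$ and $V_u-V$ belong to $\mathcal C$. The linear forms $x-\theta_-y$ and $\theta_+y-x$ are non-negative on $\mathcal C$, and one of them takes the value $\mu_u$ at $V_u-V_{u-1}$. That form therefore varies by at most $\mu_u$ on the middle part. For the corresponding $\theta$, the quantity $y-x/\theta$ varies there by at most $m\mu_u\le16m^2s$. So the middle part satisfies \eqref{corr} with $r=0$, with $x$ in place of $(j-1)b$, for some $k$.

The middle part spans at least $\ell/(2m)$ columns, so it contains the piece over some window $I$. This piece is rich by \eqref{sub}, since $\Theta=o(qb)$. Lemma \ref{chain} then gives $\psi_0^{I,\theta,a}\ge\eta$ for some $a$. Distinct $u$'s give distinct windows, and \eqref{lower} follows from \eqref{quant}.

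\paragraph{Step 4: most translates of a corridor carry no long chain.}
We claim that for all $I,\theta,a$,
\begin{equation}\label{min}
\min_{0\le r<H}\esp\psi_r\le\eta/2 .
\end{equation}
Work on $\Omega$, and choose an optimal chain and its integer $k_r$ for each $r$. The $k_r$'s are distinct. Let $q':=\min(q,\lfloor s/b\rfloor)\ge(\log n)^2$, and cut $I$ into windows having between $q'$ and $2q'$ blocks.

Consider one of them, with $q''$ blocks, the first being $j_0+1$. In it, the words of the $r$-th chain lie in the interval
\[
\big(j_0b/\theta+k_rs,\ j_0b/\theta+(k_r+C_2)s\big].
\]
Its length is $C_2s\le2mC_2bq'\le b^2q''$, for $b$ large. The intervals whose $k_r$'s are congruent modulo $C_2$ are disjoint. By Lemma \ref{few}, at most $C_2M$ of the chains have $\eta q''/4$ or more pairs in this window. Summing over these windows gives $\sum_r\psi_r\le C_2M+\eta H/4\le3\eta H/8$ on $\Omega$. Since $\psi_r\le1$, \eqref{min} follows.

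\paragraph{Step 5: conclusion.}
Let
\[
\varepsilon_I:=\frac{(q+\esp N_I)^{3/4}}q,\qquad\xi_I:=\frac1q\sum_{j\in I}\pr\left(E,\ \Gamma_j^Z\ne\Gamma_j^{Z^*}\right).
\]
The map $(j,y)\mapsto(j,y+s)$ sends the constraints \eqref{corr} for $r$ onto those for $r+1$. By \eqref{rot}, the word of such a pair in $Y$ is the word of its image in $Y^*$. Therefore,
\[
|\psi_{r+1}(Z^*)-\psi_r(Z)|\le\frac1q\,\#\{j\in I:\Gamma_j^Z\ne\Gamma_j^{Z^*}\}.
\]
Integrate over $E$ the inequality
\[
|\esp\psi_{r+1}-\esp\psi_r|\le|\esp\psi_{r+1}-\psi_{r+1}(Z^*)|+|\psi_{r+1}(Z^*)-\psi_r(Z)|+|\psi_r(Z)-\esp\psi_r|.
\]
By \eqref{E} and Proposition \ref{conc}, this gives $|\esp\psi_{r+1}-\esp\psi_r|\le C(\varepsilon_I+\xi_I)$. As $H$ is a constant, \eqref{min} yields $\esp\psi_0\le\eta/2+C(\varepsilon_I+\xi_I)$. Using Proposition \ref{conc} once more,
\[
\pr(\psi_0\ge\eta)\le\frac2\eta\,\esp(\psi_0-\eta/2)_+\le C(\varepsilon_I+\xi_I).
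\]
Now, \eqref{sumN} with Jensen's inequality, and Lemma \ref{shift}, respectively give
\[
\sum_I\varepsilon_I\le CU\lambda^{3/4}\ell^{-1/4},\qquad\sum_I\xi_I\le\frac{C\Theta\sqrt{n\lambda}}q\le CU\sqrt{\frac{\ell\lambda}n}\,\log n .
\]
Comparing with \eqref{lower},
\[
\frac c{\log n}\le\lambda^{3/4}\ell^{-1/4}+\sqrt{\frac{\ell\lambda}n}\,\log n .
\]
With $\lambda=\zeta n^{1/4}/(\log n)^2$, this reads $c\le\zeta^{3/4}+\zeta^{1/2}$. So $\zeta$ is bounded below, and Theorem \ref{main} is proved. \qed

\subsection{On the initial drop of the $B_k$'s}

We next prove Theorem \ref{drop}, combining chains with the averaging and hypercontractivity method of \cite{BKS}. Let $D\ge1$ and $t\in(0,1]$, to be chosen later, and let $\mathcal H:=\sum_{r>D}rK'_r$. This time, let
\[
q:=\lceil(\log n)^2\rceil,\qquad h:=\lfloor b^2q/2\rfloor,\qquad S:=\lfloor n^{1/3}\rfloor,
\]
and cut $X$ into $U:=\lfloor n/(qb)\rfloor$ windows of $q$ blocks. For $0\le i<S$, let $Z[i]:=(X_1\cdots X_n,\,Y_{ih+1}\cdots Y_{ih+n})$. A tilde indicates that every letter of $X$ and $Y$ has been resampled, independently, with probability $1-e^{-t}$.

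First, for all $i,i'$,
\begin{equation}\label{stable}
\sum_j\pr\left(\Gamma_j^{Z[i]}\ne\Gamma_j^{\tilde Z[i']}\right)\le C\left(\mathcal H+D(Sh)^2+tDn\right).
\end{equation}
Indeed, $G:=L(Z[i])-L(Z[i'])$ satisfies $|G|\le Sh$. By \eqref{nonconst}, and splitting at degree $D$,
\[
\sum_j\pr\left(\Gamma_j^{Z[i]}\ne\Gamma_j^{Z[i']}\right)\le C\sum_j\esp(d_jG)^2\le C\sum_A|A|\,\esp G_A^2\le C\left(D(Sh)^2+4\mathcal H\right).
\]
Similarly, if $\hat Z^{(j)}$ is $\tilde Z$ with block $j$ restored to its value in $Z$,
\[
\sum_j\pr\left(\Gamma_j^Z\ne\Gamma_j^{\tilde Z}\right)\le C\sum_j\esp\big(d_jL(Z)-d_jL(\hat Z^{(j)})\big)^2\le C\sum_rrK'_r\min(1,tr)\le C(tDn+\mathcal H).
\]
These two bounds give \eqref{stable}.

For a window $I$ and an integer $k$, let $f^i_{I,k}$ be the indicator that $Z[i]$ has a chain in $I$ of length at least $\eta q/2$ whose words lie in the positions $(kh,(k+2)h]$ of the unshifted sequence $Y$. Let $F_{I,k}:=S^{-1}\sum_if^i_{I,k}$. Lemma \ref{few}, applied to even and to odd $k$, gives $\sum_k\esp f^0_{I,k}\le3M$. Since $\esp f^i_{I,k}=\esp f^0_{I,k-i}$,
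\[
\esp F_{I,k}\le3M/S,\qquad\sum_k\esp F_{I,k}\le3M .
\]
The resampling semigroup is hypercontractive \cite{DS}: $\|P_{t/2}F\|_2\le\|F\|_{1+e^{-ct}}$, where $c$ depends only on the law of the letters. For $0\le F\le1$, this gives $\esp(F\tilde F)\le(\esp F)^{1+ct}$, and so
\begin{equation}\label{hyper}
\sum_{I,k}\esp(F_{I,k}\tilde F_{I,k})\le3MU(3M/S)^{ct}.
\end{equation}

For a lower bound, fix $i,i'$. The pieces of the geodesic of $Z[i]$ which are not rich score at most $2\sigma n$ altogether. Each rich piece, and the remainder, scores at most $qb$. So the expected number of rich pieces is at least $(\gamma-2\sigma-o(1))U$. By \eqref{small}, the expected number of windows with more than $\kappa q$ atypical blocks is at most $(\gamma-2\sigma)U/2$, for $b$ large. Only $O(S)=o(U)$ rich pieces meet the first or the last $Sh$ rows, and a rich piece has height at most $qb/\sigma\le h$, for $b$ large.

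By Lemma \ref{chain}, $Z[i]$ thus has on average at least $cU$ windows carrying a chain of length at least $\eta q$ whose words lie in some $(kh,(k+2)h]\cap(Sh,n]$. These positions of $Y$ also belong to $Z[i']$. A pair of such a chain remains marked for $\tilde Z[i']$ unless its response has changed or its word has been touched by the resampling. Given $X$ and $Y$, the latter has probability at most $bt$. If $\tilde f^{i'}_{I,k}=0$, at least $\eta q/2$ pairs are lost. Markov's inequality and \eqref{stable} give
\[
\sum_{I,k}\esp\big(f^i_{I,k}\tilde f^{i'}_{I,k}\big)\ge cU-CU\left(\frac{\mathcal H}n+\frac{D(Sh)^2}n+tD\right).
\]
Average over $i,i'$ and compare with \eqref{hyper}. Take $t=C_3/\log n$, with $C_3$ so large that the right-hand side of \eqref{hyper} is at most a quarter of the term $cU$ above. Then take $D=c_2\log n$, with $c_2$ so small that $CtD\le c/4$. Since $D(Sh)^2=o(n)$, we get $\mathcal H\ge cn$. Finally, by \eqref{defs},
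\[
2n(B_1-B_k)=\sum_rrK'_r\left(1-\frac{\binom{2n-k}{r-1}}{\binom{2n-1}{r-1}}\right)\ge\mathcal H\left(1-e^{-(k-1)(D-1)/(2n)}\right),
\]
which is at least $cn$ for $k\ge n/\log n$. Theorem \ref{drop} is proved. \qed

\subsection{A note on two hypotheses considered in \cite{DH}}

The last subsection of \cite{DH} examines two hypotheses for uniform binary letters.

The first is an estimate claimed in \cite{HI} on the effect of resampling a letter inside its cell, for cells of length $n^\alpha$. It is used in \cite{DH} to derive $B_1-B_2=O(n^{\alpha-1})$, and, if $\alpha<1/10$, a Gaussian limit. By Theorem \ref{main}, this bound on $B_1-B_2$ is false for every $\alpha<1/4$.

The second concerns the four configurations obtained by resampling or not each of two letters. It asks that they have geodesics through a common point separating the two letters, except with a probability exponentially small in the difference of the indices of these letters within their words. When such a point exists, the four scores split there into two terms, each involving only one of the two letters, and so $\Delta_{i,i'}L=0$. The hypothesis thus implies $J'_2=O(n)$, and it is false. It remains false if the exponential is replaced by any summable function.

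\begin{rem}
(i) These conclusions contradict neither a variance of order $n$ nor a central limit theorem. They only exclude the two routes above, and the criterion $J'_2\le CJ'_1$.

(ii) For uniform binary letters, let $N_+$ and $N_-$ count the letters whose flip respectively increases and decreases $L$. Then $N_--N_+=2\sum_A|A|L_A$, and so
\[
\Var(N_--N_+)=4(J'_1+2J'_2)\ge cn^{5/4}/(\log n)^2 .
\]
The signed number of influential letters therefore has a variance larger than that of $L$ by a power of $n$.

(iii) The exponent $5/4$ is not claimed to be optimal. The trivial upper bound is $J'_2\le2n^2$, and the exact order of $J'_2$ is left open.
\end{rem}

\end{document}
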